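# A Staircase of Regret Bounds for Gaussian Process Bandit Optimization with a Non-Vanishing Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a function $f$ on $[0,1]^d$ from $T$ noisy samples, when $f$ has norm at most $B$ in a reproducing kernel Hilbert space (RKHS). The known minimax lower bounds use functions whose amplitude vanishes as $T$ grows. We determine how much of these bounds remains when $\max f\ge\rho B$ for a fixed $\rho\in(0,1)$. The answer is a staircase: the regret loses one dimension each time $\rho$ crosses an explicit threshold.

For the squared exponential kernel, the thresholds are $\sqrt{2/(j+2)}$ for $j=1,\dots,d$. If $q\ge1$ of them lie above $\rho$, the minimax cumulative regret is $\sqrt{T(\log T)^{q-1+o(1)}}$. It is $\Theta(\sqrt T)$ in every dimension once $\rho>1/\sqrt2$. For the Matérn kernel with $\nu\le4$, we again find the thresholds exactly, and the regret is $T^{\frac{\nu+q}{2\nu+q}}$ up to a logarithmic factor. Above the highest threshold, the simple regret is polynomially smaller than the normalized cumulative regret, and we find its exact order.

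## I. Introduction

In the non-Bayesian form of Gaussian process bandit optimization [2], an algorithm maximizes an unknown function of bounded RKHS norm from noisy evaluations. Scarlett, Bogunovic and Cevher [1] proved the first lower bounds for this problem, for the squared exponential (SE) and Matérn kernels. They hide a needle of height $2\epsilon$ in a haystack, where the haystack is the zero function and $\epsilon/B\to0$.

These hard functions are therefore almost zero everywhere. An objective whose peak is comparable to its norm looks quite different, and one would like to know whether the lower bounds extend to such objectives. Any such extension needs a haystack that is both high and flat. Height and flatness both cost norm, so they compete.

In this paper, we determine the outcome of this competition. We compute the least norm of a function that attains a given maximum along a ridge of a given dimension. Hiding needles on the cheapest ridges gives lower bounds, and we prove upper bounds showing that their exponents cannot be improved.

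### A. Setup

Let $D=[0,1]^d$ and $f^*=\max_Df$. In round $t$, a possibly randomized algorithm selects $x_t\in D$ and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. For $\rho\in(0,1)$, define
$$\mathcal F_k(B,\rho)=\{f:\ \|f\|_k\le B,\ \ f^*\ge\rho B\}.$$
We use two criteria.

- **Simple regret:** The algorithm reports a point $x^{(T)}\in D$ and incurs $r^{(T)}=f^*-f(x^{(T)})$.
- **Cumulative regret:** The algorithm incurs $R_T=\sum_{t=1}^T(f^*-f(x_t))$.

We write $r_T^*$ and $R_T^*$ for the minimax values of $\mathbb E[r^{(T)}]$ and $\mathbb E[R_T]$ over $\mathcal F_k(B,\rho)$.

Both kernels are scale mixtures of Gaussians. That is, $k(x,x')=k(x-x')$ with
$$k(x)=\mathbb E\big[e^{-S\|x\|^2/2}\big].$$
For the SE kernel with length-scale $l$, we have $S=l^{-2}$. For the Matérn-$\nu$ kernel, $S=\nu/(l^2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$.

### B. Related Work

Over the whole RKHS ball, [1] gives cumulative regret $\Omega(\sqrt{T(\log T)^{d/2}})$ for the SE kernel and $\Omega(T^{\frac{\nu+d}{2\nu+d}})$ for the Matérn kernel; see [3] for high-probability versions. The SE bound was raised to $\Omega(\sqrt{T(\log T/\log\log T)^d})$ by Iwazaki [4] on the sphere, and by Ma and Scarlett [5] on the cube, using [6]. Upper bounds within a factor $\sqrt{\log T}$ are known for both kernels [5], [7]. All of these lower bounds perturb the zero function.

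The closest works to ours are by Wang, Balakrishnan and Singh [8] and by Shekhar and Javidi [9]. They express regret through the size of the near-optimal sets of a given function, and we take from them the idea of placing needles on such sets. Our problem raises three further difficulties.

1. The size of the near-optimal sets is not given. We must find its largest value under the norm constraint, and constant factors in the norm now determine exponents in the regret.
2. No nonzero function in the SE space is constant on an open set [12], or even on a segment. Ridges must bend, and we show that bending costs exactly as much as one more flat direction.
3. The SE exponents sit on logarithms, so the upper bounds cannot afford the usual union bound over a fine grid.

Our highest threshold has appeared in another context. It corresponds to the critical radius in the tube method for Gaussian fields, computed by Taylor, Takemura and Adler [11], and Lemma 4 is a form of their result. The rate $T^{-(\nu-1)/\nu}$ above that threshold is the classical one for smooth strongly concave functions [13]. A gap between simple and cumulative regret is known for quadratics [14]. Other borrowed tools are credited where they are used.

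## II. Main Results

The parameters $d,l,\nu,B,\sigma,\rho$ are fixed as $T\to\infty$, and constants may depend on them. Define
$$\theta_j=\sqrt{1-\frac{\kappa j}{j+2}},\qquad \kappa=\begin{cases}1&\text{SE},\\ \frac{\nu-2}{\nu-1}&\text{Matérn},\ \nu>2,\\ 0&\text{Matérn},\ \nu\le2.\end{cases}$$
When $\kappa>0$, it equals $(\mathbb ES)^2/\mathbb ES^2$. We assume throughout that $\rho\notin\{\theta_1,\dots,\theta_d\}$, and we set
$$q=\#\{j\in\{1,\dots,d\}:\theta_j>\rho\},\qquad\lambda_T=\frac{\log T}{\log\log T}.$$

**Theorem 1** (Simple Regret).

1. *For the SE kernel, $r_T^*=\Theta(\lambda_T^4/T)$ if $q=0$, and $r_T^*=\Theta(T^{-1/2})$ if $q=1$. If $q\ge2$, then*
$$r_T^*=\Omega\Big(\sqrt{\lambda_T^{q-1}/T}\Big),\qquad r_T^*=O\Big(\sqrt{(\log T)^{q-1}(\log\log T)/T}\Big).$$
2. *For the Matérn kernel, $r_T^*=\Theta(T^{-(\nu-1)/\nu})$ if $q=0$. If $q\ge1$ and $\nu\le4$, then*
$$r_T^*=\Omega\big(T^{-\frac{\nu}{2\nu+q}}\big),\qquad r_T^*=O\big((T/\log T)^{-\frac{\nu}{2\nu+q}}\big).$$
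*If $q\ge1$ and $\nu>4$, the same upper bound holds, and the lower bound holds with $q-1$ in place of $q$.*

**Theorem 2** (Cumulative Regret). *For both kernels:*

1. *If $q=0$, then $R_T^*=\Theta(\sqrt T)$.*
2. *If $q\ge1$, then $R_T^*/T$ satisfies the upper and lower bounds stated for $r_T^*$ in Theorem 1.*

*The upper bounds are attained by an algorithm that does not know $\rho$.*

**Comparisons to Existing Bounds:** Table I shows the staircases for $d=3$.

| | SE: range of $\rho^2$ | SE: $R_T^*$ | Matérn-$\frac52$: range of $\rho^2$ | Matérn-$\frac52$: $R_T^*$ |
|---|---|---|---|---|
| $q=0$ | $(2/3,1)$ | $\sqrt T$ | $(8/9,1)$ | $T^{1/2}$ |
| $q=1$ | $(1/2,2/3)$ | $\sqrt T$ | $(5/6,8/9)$ | $T^{7/12}$ |
| $q=2$ | $(2/5,1/2)$ | $\sqrt{T\log T}$ | $(4/5,5/6)$ | $T^{9/14}$ |
| $q=3$ | $(0,2/5)$ | $\sqrt{T(\log T)^2}$ | $(0,4/5)$ | $T^{11/16}$ |
| Lower bound [1], [5] | whole ball | $\sqrt{T(\log T)^3}$ | whole ball | $T^{11/16}$ |

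*Table I. Cumulative regret for $d=3$, omitting powers of $\log\log T$ (SE) and of $\log T$ (Matérn).*

For the SE kernel, $q=\min\{d,\lceil2/\rho^2\rceil-3\}$. When $\rho<\theta_d$, our lower bound has exponent $d-1$. For $d\ge3$ this exceeds the exponent $d/2$ of [1], although the function class is smaller. The exponent $d$ of [4], [5] cannot be reached for any $\rho>0$.

For the Matérn kernel with $\nu\le2$, the bound of [1] survives for every $\rho<1$. For $2<\nu\le4$, it survives for $\rho<\theta_d$ and fails by a power of $T$ for $\rho>\theta_d$.

The lower bounds that exceed $\sqrt T$ also hold if the algorithm is told that $f^*=\rho B$ exactly, which is the setting of [10]; see Section V-B. The remaining sections prove the two theorems.

## III. Construction of Ensembles on a Ridge

We rescale so that $B=1$. The RKHS on a subset of $\mathbb R^d$ consists of restrictions from the RKHS $\mathcal H$ on $\mathbb R^d$, with the norm of the smallest extension [19]. We may therefore work with
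$$\mathcal F=\{f\in\mathcal H:\|f\|_k\le1,\ f^*\ge\rho\}.$$
The letters $c$ and $C$ denote positive constants that may change between uses.

### A. Properties of the Two Spaces

Let $\omega=\sqrt S\,Z$, where $Z\sim N(0,I_d)$ is independent of $S$. The elements of $\mathcal H$ are the real functions of the form
$$f(x)=\mathbb E\big[a(\omega)e^{i\langle\omega,x\rangle}\big],\qquad\|f\|_k^2=\mathbb E|a(\omega)|^2<\infty.\tag{1}$$
We collect some standard consequences.

**Lemma 1.** *The following hold uniformly over $\|f\|_k\le1$.*

1. *The functions $f$ are equicontinuous, are bounded by 1, and each vanishes at infinity. If $\kappa>0$, their gradients and Hessians are equicontinuous and bounded by a constant $L$.*
2. *(SE) The function $f$ is entire, with $|f(z)|\le e^{\|\mathrm{Im}\,z\|^2/l^2}$. Its Taylor polynomial of degree $n$ approximates $f$ and $\nabla f$ on $D$ within $(C/\sqrt n)^n$. If $f(x)=k(x)\sum_\alpha a_\alpha x^\alpha$, then*
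$$\|f\|_k^2=\sum_\alpha\alpha!\,l^{2|\alpha|}a_\alpha^2.\tag{2}$$
3. *(Matérn) For $w\le1$, we have $\|f(\cdot/w)\|_k\le w^{-\nu}$. On any cube of side $w$, some polynomial $P$ of degree at most $\lfloor\nu\rfloor$ satisfies $|f-P|\le Cw^\nu$ and, if $\nu>1$, also $\|\nabla(f-P)\|\le Cw^{\nu-1}$.*

*Proof.* Part 1 and the growth bound follow from (1), Cauchy–Schwarz and the Riemann–Lebesgue lemma. The Taylor bound is Cauchy's estimate at radius $\sqrt n$, and (2) is from [12].

For the Matérn kernel, $\omega$ has density proportional to $(2\nu/l^2+\|\omega\|^2)^{-\nu-d/2}$. A change of variables gives the scaling bound. For the approximation, split (1) at $\|\omega\|=1/w$. The high-frequency part is $O(w^\nu)$, with gradient $O(w^{\nu-1})$ if $\nu>1$. The low-frequency part has derivatives of order $s=\lfloor\nu\rfloor+1$ of size $O(w^{\nu-s})$, and we let $P$ be its Taylor polynomial. ∎

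Write $\mathbb E_N[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1\{S\le N\}]$. Under any law, $S$ and $e^{-St}$ have non-positive covariance for $t\ge0$. Applying this to the law weighted by $S\mathbf 1\{S\le N\}$ gives
$$\mathbb E_N[S^2e^{-St}]\le\frac{\mathbb E_NS^2}{\mathbb E_NS}\,\mathbb E_N[Se^{-St}].\tag{3}$$
When $\kappa>0$, this also holds for $N=\infty$.

### B. The Haystack

**Lemma 2.** *Let $q\ge1$. In each of the following cases, there is an $f_0$ with $\|f_0\|_k<1$ and $f_0^*>\rho$ whose maximizers in $D$ include the stated set:*

1. *a sphere of dimension $q-1$ (two points if $q=1$), for either kernel;*
2. *a ball of dimension $q$, for the Matérn kernel with $\nu\le4$.*

*Proof.* It suffices to find $\psi$ with $\max_{\mathbb R^d}\psi>\rho\|\psi\|_k$ that is maximized on such a set within distance $\frac12$ of the origin. We can then move the origin to the centre of $D$ and multiply by a constant.

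Write $x=(u,v)\in\mathbb R^q\times\mathbb R^{d-q}$ and $t=\|x\|^2/2$. Let $k_N(x)=\mathbb E_Ne^{-St}$. For $b>0$, define
$$\psi_b=k_N+b\Delta_uk_N=\Psi_b(t)-b\|v\|^2\,\mathbb E_N[S^2e^{-St}],\tag{4}$$
where $\Delta_u$ is the Laplacian in $u$ and $\Psi_b(t)=\mathbb E_N[(1-bqS+2bS^2t)e^{-St}]$. Then
$$\Psi_b'(t)=\mathbb E_N\big[(-S+b(q+2)S^2-2bS^3t)e^{-St}\big].$$
Set $b_0=\mathbb E_NS/((q+2)\mathbb E_NS^2)$. We have $\Psi_{b_0}'(0)=0$, and (3) gives $\Psi_{b_0}'(t)<0$ for $t>0$. Hence $\psi_{b_0}$ is maximized at the origin.

Let $\omega_u$ be the first $q$ coordinates of $\omega$. Since $\psi_b(x)=\mathbb E_N[(1-b\|\omega_u\|^2)e^{i\langle\omega,x\rangle}]$, equation (1) and Jensen's inequality give
$$\|\psi_{b_0}\|_k^2\le\mathbb E_N(1-b_0\|\omega_u\|^2)^2=\mathbb P[S\le N]-\frac q{q+2}\cdot\frac{(\mathbb E_NS)^2}{\mathbb E_NS^2}=\psi_{b_0}(0).$$
As $N\to\infty$, the ratio $(\mathbb E_NS)^2/\mathbb E_NS^2$ tends to $\kappa$. For $\nu\le2$, this follows from $\mathbb ES^2=\infty$ and the bound $\mathbb E_NS\le K+\sqrt{\mathbb P[S>K]\,\mathbb E_NS^2}$, which holds for every $K>0$. Thus
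$$\psi_{b_0}(0)/\|\psi_{b_0}\|_k\ge\sqrt{\psi_{b_0}(0)}\to\theta_q>\rho.$$
Fix a finite $N$ for which the left-hand side exceeds $\rho$. The ratio of maximum to norm then stays above $\rho$ under perturbations of small norm.

**Part 1.** Take $b$ slightly larger than $b_0$, so that $\Psi_b'(0)>0$. As $b\downarrow b_0$, we have $\psi_b\to\psi_{b_0}$ in norm, and hence uniformly. Since $\Psi_{b_0}$ is strictly decreasing, $\Psi_b$ attains its maximum at some $t_b\in(0,\frac18)$. By (4), $\psi_b$ is maximized on the sphere $\{\|u\|^2=2t_b,\ v=0\}$.

**Part 2.** Let $\varphi(x)=\Psi_{b_0}(0)-\Psi_{b_0}(t)\ge0$. Since $\Psi_{b_0}'(0)=0$, this is $\|x\|^4$ times a smooth function. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near the origin. By (4), the function
$$\psi^{(r)}=\psi_{b_0}+\chi(\cdot/r)\varphi$$
is at most $\Psi_{b_0}(0)$ everywhere, with equality on a small ball about the origin in $\{v=0\}$.

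We can write $\chi(x/r)\varphi(x)=r^4h_r(x/r)$, where the $h_r$ have a common compact support and derivatives bounded uniformly in $r\le1$. Lemma 1 gives $\|\psi^{(r)}-\psi_{b_0}\|_k\le Cr^{4-\nu}$. For $\nu<4$, we take $r$ small.

For $\nu=4$, the differences are bounded in norm and tend to zero pointwise, so they tend to zero weakly. By Mazur's lemma, finite convex combinations of the $\psi^{(r)}$ tend to $\psi_{b_0}$ in norm. Each such combination is still maximized on a ball. ∎

### C. The Needles

A sphere or ball of dimension $j\ge1$ contains $M=\Theta(w^{-j})$ points $z_1,\dots,z_M$ at pairwise $\ell_\infty$-distance at least $w$. Our ensemble is $f_m=f_0+g_m$, where $g_m=g(\cdot-z_m)$. We choose $g$ so that, on $D$,
$$|g_m|\le g_m(z_m)=2\epsilon,\qquad\sum_{m=1}^Mg_m^2\le C_0\epsilon^2,\tag{5}$$
with $C_0$ depending only on $d$.

For the SE kernel we use polynomial needles, as in [4]. Let $w=1/n$ with $n$ odd, and define
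$$p(t)=\frac{\sin(n\arcsin t)}{nt},\qquad g(x)=2\epsilon\,k(x)\prod_{i=1}^dp(x_i).$$
We have $p(0)=1$ and $|p(t)|\le\min\{1,1/(n|t|)\}$ on $[-1,1]$. Each half-open cube of side $w$ contains at most one $z_m$, so summing over a grid of such cubes gives (5). Up to sign, $ntp(t)$ is the Chebyshev polynomial $\mathsf T_n(t)$, whose coefficients have absolute sum at most $3^n$. Hence (2) gives
$$\|g\|_k\le2\epsilon(C\sqrt n)^{nd}.\tag{6}$$

For the Matérn kernel, take $g=2\epsilon h(\cdot/w)$, where $h$ is smooth, is supported in $(-\frac12,\frac12)^d$, and satisfies $0\le h\le h(0)=1$. The supports of the $g_m$ are disjoint, so (5) holds. Lemma 1 gives
$$\|g\|_k\le C\epsilon w^{-\nu}.\tag{7}$$

## IV. Bounding the RKHS Norm from Below

We now bound from below the norm needed for a flat maximum. We use this to bound the size of the sets
$$X_f(\epsilon)=\{x\in D:f^*-f(x)\le\epsilon\}$$
uniformly over $f\in\mathcal F$.

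### A. Flat Directions and Tied Points

In this subsection $\kappa>0$. The two lemmas hold in every dimension.

**Lemma 3.** *Let $b_j=\mathbb ES/((j+2)\mathbb ES^2)$, and suppose that $f(x)>\theta_j\|f\|_k$. Then every subspace of dimension $p\ge j$ contains a subspace of dimension $p-j+1$ on which*
$$\nabla^2f(x)\preceq-\frac{f(x)-\theta_j\|f\|_k}{jb_j}\,I.$$

*Proof.* Restrict the Hessian to the given subspace, and let $V$ be spanned by its top $j$ eigenvectors. Let $\Delta_V$ be the Laplacian along $V$, and let $\omega_V$ be the projection of $\omega$ onto $V$. By (1), the functional $f\mapsto f(x)+b_j\Delta_Vf(x)$ has squared norm
$$\mathbb E(1-b_j\|\omega_V\|^2)^2=1-2b_jj\,\mathbb ES+b_j^2j(j+2)\,\mathbb ES^2=\theta_j^2.$$
So the top $j$ eigenvalues sum to at most $-(f(x)-\theta_j\|f\|_k)/b_j$. The $j$-th eigenvalue and all later ones are at most the average of the top $j$. ∎

**Lemma 4.** *Let $x\ne y$ and $e=(y-x)/\|y-x\|$. If $f(x)=f(y)=a$ and $\partial_ef(x)\le\partial_ef(y)$, then $a\le\theta_1\|f\|_k$.*

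*Proof.* Define the functionals $Uf=\frac12(f(x)+f(y))$ and $Vf=\frac12(\partial_ef(y)-\partial_ef(x))$. Then $a\le\|U+bV\|\,\|f\|_k$ for every $b\ge0$.

Let $t=\|y-x\|^2/2$ and $A(t)=\mathbb E[Se^{-St}]$. Differentiating the kernel gives
$$\|U\|^2=1-\tfrac12\!\int_0^t\!A,\qquad\langle U,V\rangle=-\sqrt{t/2}\,A(t),\qquad\|V\|^2=\tfrac12\big(A(0)-A(t)-2tA'(t)\big).$$
The minimizing $b$ is therefore positive, and
$$1-\min_b\|U+bV\|^2=\frac12\int_0^tA+\frac{tA(t)^2}{A(0)-A(t)-2tA'(t)}.$$
Put $\beta=\mathbb ES^2/\mathbb ES$ and $s=\beta t$. By (3), $-A'\le\beta A$, and hence $A(t)\ge A(0)e^{-s}$. The denominator is thus at most $A(t)(e^s-1+2s)$. Since $A(0)/\beta=\kappa$, the right-hand side is at least
$$\kappa\Big(\frac{1-e^{-s}}2+\frac{se^{-s}}{e^s-1+2s}\Big)=\kappa\Big(\frac12-\frac{1-e^{-s}}{2(e^s-1+2s)}\Big)\ge\frac\kappa3=1-\theta_1^2,$$
where we used $1-e^{-s}\le s\le e^s-1$. ∎

We also need to handle the boundary of $D$. For a closed face $Q$ of $D$, including $D$ itself, let $\nabla_Q$ be the gradient along $Q$, and define
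$$Y_Q(f,\tau)=\{x\in D:\ \mathrm{dist}(x,Q)\le\tau,\ \ \|\nabla_Qf(x)\|\le\tau,\ \ f^*-f(x)\le\tau\}.$$
Suppose that $x\in X_f(9\epsilon)$ and $x_i\in[\sqrt\epsilon,1-\sqrt\epsilon]$. Comparing $f(x)$ with $f(x\pm\sqrt\epsilon\,e_i)$ gives $|\partial_if(x)|\le(9+L)\sqrt\epsilon$. The other coordinates of $x$ are within $\sqrt\epsilon$ of 0 or 1, and they determine a face. Hence
$$X_f(9\epsilon)\subseteq\bigcup_QY_Q(f,C\sqrt\epsilon).\tag{8}$$

### B. Squared Exponential Kernel

The next lemma shows that the spheres of Lemma 2 are the cheapest ridges.

**Lemma 5.** *Let $f$ lie in the SE space on $\mathbb R^p$, and let $a>0$. If $\mathcal Z=\{f=a,\ \nabla f=0\}$ contains a smooth manifold of dimension $j\ge1$, then $j<p$ and $a\le\theta_{j+1}\|f\|_k$.*

*Proof.* If $j=p$, analyticity gives $f\equiv a$, which is impossible since $f$ vanishes at infinity. So $j<p$. Suppose for contradiction that $a>\theta_{j+1}\|f\|_k$.

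**The ridge closes up.** By Lemma 3, at each $x\in\mathcal Z$ the Hessian is negative definite in $p-j$ orthogonal directions, with coordinates $v$. By the implicit function theorem, $\{\nabla_vf=0\}$ is a connected analytic $j$-manifold $\Gamma_x$ in a neighbourhood of $x$. It contains $\mathcal Z$ there. If $\mathcal Z$ contains any $j$-manifold in this neighbourhood, that manifold is open in $\Gamma_x$, and the identity theorem gives $\Gamma_x\subseteq\mathcal Z$.

Let $\mathcal Z'$ be the set of points of $\mathcal Z$ near which $\mathcal Z$ is a smooth $j$-manifold. The preceding argument shows that $\mathcal Z'$ is nonempty and closed. It is open in $\mathcal Z$ by definition, and it is bounded since $a>0$. So it is a compact $j$-manifold without boundary.

**Closing up costs norm.** Choose two points of $\mathcal Z'$ at maximal distance. Their difference is normal to $\mathcal Z'$ at each of them. After a dilation and a rigid motion, we may assume that $l=1$, the first point is $0$, the tangent space there is spanned by $e_1,\dots,e_j$, and the second point lies on the $e_{j+1}$-axis.

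Expand $f$ as in (2), so that $a_0=a$. Since $\nabla f$ vanishes along $\mathcal Z'$, we have $0=\partial_i^2f(0)=2a_{2e_i}-a$ for $i\le j$. Each of the $j$ indices $2e_i$ therefore contributes $a^2/2$ to (2).

The indices $0,e_{j+1},2e_{j+1},\dots$ together contribute the squared norm of the restriction of $f$ to the $e_{j+1}$-axis. This restriction has two critical points at height $a$, so its squared norm is at least $3a^2/2$ by Lemma 4. Thus
$$\|f\|_k^2\ge\frac{j+3}2\,a^2=\frac{a^2}{\theta_{j+1}^2},$$
a contradiction. ∎

For $A\subseteq D$, let $m(A,\eta)$ be the least number of bounded linear functionals on $\mathcal H$ such that every $g$ annihilated by all of them has $\sup_A|g|\le\eta\|g\|_k$. This quantity is monotone and subadditive in $A$. Using Taylor coefficients as the functionals, Lemma 1 gives $m(D,\eta)=O((\log\frac1\eta)^d)$.

**Lemma 6.** *For the SE kernel, let $j=\max\{q,1\}$. For all $f\in\mathcal F$ and $\epsilon\le\frac12$,*
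$$m(X_f(9\epsilon),\epsilon^2)\le C\big(\log\tfrac1\epsilon\big)^{j-1}.$$

*Proof.* We may assume that $\epsilon$ is small. By weak compactness and Lemma 1, $\mathcal F$ is compact under locally uniform convergence on $\mathbb C^d$. By (8) and a finite cover of $\mathcal F\times D$, it suffices to prove the following for each face $Q$. Every $(f_0,x_0)\in\mathcal F\times D$ has a neighbourhood $\mathcal U\times U$ such that, for all $f\in\mathcal U$ and all small $\tau$,
$$m(Y,C\tau^5)\le C\big(\log\tfrac1\tau\big)^{j-1},\qquad\text{where }Y=Y_Q(f,\tau)\cap U.\tag{9}$$
We shrink $\mathcal U$ and $U$ as needed. If $x_0\notin Y_Q(f_0,0)$, we can make $Y$ empty. So assume that $x_0\in Q$, $f_0(x_0)=f_0^*$ and $\nabla_Qf_0(x_0)=0$.

**Changing coordinates.** Let $p=\dim Q$. Choose orthonormal coordinates $(u,v,y)$ centred at $x_0$ such that $y$ is normal to $Q$, $u$ has dimension $\min\{j,p\}$, and $\nabla_v^2f_0(x_0)$ is negative definite. This is possible by Lemma 3, because $p>j$ implies $\rho>\theta_{j+1}$.

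The map $\Phi_f(u,v,y)=(u,\nabla_vf,y)$ fixes the origin and has an invertible derivative there when $f=f_0$. By the inverse function theorem, for $f$ near $f_0$ it has a holomorphic local inverse on a fixed polydisc. This inverse is uniformly bounded and depends continuously on $f$.

Write the new coordinates as $(u,s)$, so that $\|s\|\le2\tau$ on $Y$. For $\|g\|_k\le1$, expanding $g\circ\Phi_f^{-1}$ in $s$ gives
$$g=\sum_{|\beta|\le4}G_\beta(u)s^\beta+O(\tau^5)\quad\text{on }Y,\tag{10}$$
where the $G_\beta$ are holomorphic, uniformly bounded and linear in $g$.

We use the following observation. A bounded holomorphic function of $i$ variables on a polydisc is $O(\tau^5)$ on the polydisc of half the radius, provided that its Taylor coefficients vanish up to degree $C\log\frac1\tau$. This amounts to $O((\log\frac1\tau)^i)$ real linear conditions. If $p<j$, applying the observation to each $G_\beta$ proves (9).

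**Removing one more variable.** Suppose that $p\ge j$, and set $\phi_f(u)=f(\Phi_f^{-1}(u,0))-f^*$. Then $|\phi_f(u)|\le C\tau$ on $Y$.

We claim that $\phi_{f_0}\not\equiv0$. Otherwise, the real points $\Phi_{f_0}^{-1}(u,0)$ form a $j$-manifold in the affine span of $Q$, on which $f_0=f_0^*$ and $\nabla_vf_0=0$. The chain rule gives $\nabla_uf_0=0$ there as well. Lemma 5, applied on the span of $Q$, yields $j<d$ and $\rho\le\theta_{j+1}$. As $\rho$ is not a threshold, this contradicts $q\le j$.

Rotate $u=(u',\zeta)\in\mathbb C^{j-1}\times\mathbb C$ so that $\phi_{f_0}(0,\cdot)$ has a zero of finite order $N$ at the origin. Choose a small $r$ such that it has no other zero in $|\zeta|\le2r$. Let $f$ be near $f_0$, and let $u'$ lie in a small polydisc. By Rouché's theorem, $\phi_f(u',\cdot)$ has exactly $N$ zeros in $|\zeta|\le2r$, all of them in $|\zeta|<r$. Moreover, $|\phi_f|\ge c$ on $|\zeta|=2r$.

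Let $P(\zeta)$ be the monic polynomial with these zeros. Its coefficients are bounded, and they are holomorphic in $u'$ by Weierstrass preparation. The maximum principle for $P/\phi_f$ gives $|P|\le C|\phi_f|\le C\tau$ on $Y$. For $|\zeta|\le r$, Cauchy's formula can be written as
$$G_\beta(u',\zeta)=\frac1{2\pi i}\oint_{|\xi|=2r}\frac{G_\beta(u',\xi)}{P(\xi)^5}\left[\frac{P(\xi)^5-P(\zeta)^5}{\xi-\zeta}+\frac{P(\zeta)^5}{\xi-\zeta}\right]d\xi.$$
On the contour, $|P(\xi)|\ge r^N$. The second term therefore contributes $O(\tau^5)$ on $Y$. The first contributes a polynomial in $\zeta$ of degree less than $5N$, whose coefficients are bounded holomorphic functions of $u'$, linear in $g$. Applying the observation to these coefficients, with $i=j-1$, and substituting into (10) proves (9). ∎

### C. Matérn Kernel

**Lemma 7.** *For the Matérn kernel, $f\in\mathcal F$ and $\epsilon\le\frac12$, the set $X_f(9\epsilon)$ can be covered by $C\epsilon^{-q/\nu}$ cubes of side $w=\epsilon^{1/\nu}$.*

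*Proof.* The claim is trivial if $q=d$ or if $\epsilon$ is bounded below. Otherwise $\nu>2$ and $\rho>\theta_{q+1}$. By (8), it suffices to cover $Y=Y_Q(f,\tau)$ with $\tau=C\sqrt\epsilon\le Cw$. This is immediate if $\dim Q\le q$.

Let $\dim Q>q$ and $x_0\in Y$. Lemmas 1 and 3 give constants $\alpha,r_0>0$ and a subspace $W$ parallel to $Q$, of dimension $\dim Q-q$, with the following property: $\nabla^2f\preceq-\alpha I$ on $W$ throughout the ball of radius $r_0$ about $x_0$.

For $x,x'\in Y$ in this ball, write $x-x'=u+v+y$ orthogonally, with $v\in W$ and $y$ normal to $Q$. Then $\|y\|\le2\tau$, and
$$2\tau\|v\|\ge-\langle\nabla f(x)-\nabla f(x'),v\rangle\ge\alpha\|v\|^2-L(\|u\|+2\tau)\|v\|.$$
Hence $\|x-x'\|\le C(\|u\|+w)$. Since $u$ lies in a fixed space of dimension $q$, the part of $Y$ in the ball is covered by $O(w^{-q})$ cubes. Finally, $O(1)$ such balls cover $Y$. ∎

## V. Bounding the Regret

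### A. Auxiliary Lemmas

The first lemma is the change-of-measure argument of [1], with $f_0$ in place of the zero function.

**Lemma 8.** *Fix any algorithm.*

1. *Let $z_1,\dots,z_M$ maximize $f_0$ on $D$, and let (5) hold. If $M\ge4C_0$ and $T\le M\sigma^2/(4C_0\epsilon^2)$, then $\mathbb E[r^{(T)}]\ge\epsilon/2$ on some $f_m=f_0+g_m$.*
2. *If $|g|\le\sigma/(2\sqrt T)$ on $D$, then $\mathbb E[r^{(T)}]\ge\frac14(f_+^*+f_-^*-2f_0^*)$ on one of $f_\pm=f_0\pm g$.*

*Proof.* Let $P_m$ be the law of the interaction under $f_m$, and let $E_m$ be the event $\{g_m(x^{(T)})>\epsilon\}$. Outside $E_m$, the regret on $f_m$ is at least $\epsilon$. By (5), at most $C_0$ of these events occur together. The chain rule and (5) give $\sum_m\mathrm{KL}(P_0\|P_m)\le C_0T\epsilon^2/(2\sigma^2)$. By the inequalities of Pinsker and Jensen,
$$\frac1M\sum_mP_m(E_m)\le\frac{C_0}M+\sqrt{\frac{C_0T\epsilon^2}{4M\sigma^2}}\le\frac12,$$
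which proves the first part.

In the second part, $\mathrm{KL}(P_+\|P_-)\le\frac12$, so the total variation distance is at most $\frac12$. The two regrets of any point sum to at least $f_+^*+f_-^*-2f_0^*$. Integrating against $\min\{dP_+,dP_-\}$ gives the claim. ∎

For the upper bounds, define
$$\overline M(\epsilon)=\big(\log\tfrac e\epsilon\big)^{\max\{q-1,0\}}\ \ \text{(SE)},\qquad\overline M(\epsilon)=\epsilon^{-q/\nu}\ \ \text{(Matérn)}.$$

**Lemma 9.** *Let $A\subset D$ be finite, $\epsilon\le\frac12$ and $\delta\le1$. There is a non-adaptive procedure, not depending on $\rho$, that samples only in $A$ and has the following properties.*

1. *For every $\|f\|_k\le1$, its estimate satisfies $\max_A|\hat f-f|\le\epsilon$ with probability at least $1-\delta$.*
2. *If $A\subseteq X_f(9\epsilon)$ for some $f\in\mathcal F$, it takes at most $C\epsilon^{-2}\overline M(\epsilon)\log(e\overline M(\epsilon)/\delta)$ samples.*

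This follows from Lemmas 6 and 7, as shown in the appendix.

**Lemma 10.** *Let $\epsilon_T$ solve $T\epsilon^2=\overline M(\epsilon)\log(e\overline M(\epsilon))$. An algorithm that does not depend on $\rho$ achieves $\mathbb E[R_T]=O(T\epsilon_T)$ uniformly over $\mathcal F$.*

*Proof.* We use phased elimination [7], [15], with the confidence levels of [16]. Let $A_1$ be a finite grid whose best point is $T^{-1/2}$-optimal for every $\|f\|_k\le1$. There is a phase for each $i\ge1$ with $\eta_i:=2^{-i}\ge T^{-1/2}$.

Phase $i$ applies Lemma 9 to $A_i$, with accuracy $\eta_i$ and $\delta_i=1/(T\eta_i^2)$. It keeps in $A_{i+1}$ the points whose estimates are within $2\eta_i$ of the largest. After the last phase, any surviving point is played. The algorithm stops at time $T$, but for the analysis we let all phases run to completion.

If the phases before $i$ are accurate, the best grid point survives, and $A_i\subseteq X_f(8\eta_i+T^{-1/2})\subseteq X_f(9\eta_i)$. The sets $A_i$ are nested. So the event that phase $i$ is the first inaccurate one contributes at most $9\eta_iT\delta_i=9/\eta_i$ to the expected regret of later rounds.

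Choose $I$ with $\epsilon_T\le\eta_I<2\epsilon_T$, and write $\overline M=\overline M(\epsilon_T)$. Then
$$\mathbb E[R_T]\le\sum_{i<I}\Big(\frac{C\overline M}{\eta_i}\log(e\overline MT\eta_i^2)+\frac9{\eta_i}\Big)+9T\eta_I.$$
The sum is at most a constant times its term at $i=I$. That term is $O(\overline M\log(e\overline M)/\epsilon_T)=O(T\epsilon_T)$. ∎

### B. Completion of the Proof of Theorem 1

**Lower bounds for $q\ge1$:** Take $f_0$ from Lemma 2, and let $j$ be the dimension of its ridge. Thus $j=q$ for the Matérn kernel with $\nu\le4$, and $j=q-1$ otherwise. Every perturbation of $f_0$ of small enough norm lies in $\mathcal F$.

If $j\ge1$, we apply the first part of Lemma 8 to the ensemble of Section III-C.

- For the SE kernel, take an odd $n=\Theta(\lambda_T)$ with $(C\sqrt n)^{nd}\le T^{1/4}$. Then $M=\Theta(\lambda_T^j)$. With $\epsilon=c\sqrt{M/T}$, the norm in (6) tends to zero.
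- For the Matérn kernel, take $w=T^{-1/(2\nu+j)}$ and $\epsilon=cw^\nu$. The norm in (7) is $O(c)$, and $T\epsilon^2/M=O(c^2)$.

For small $c$, we obtain $r_T^*\ge\epsilon/2$ in both cases. By (5), every $f_m$ has maximum $f_0^*+2\epsilon$. Scaling $f_0$ down makes this exactly $\rho$, which proves the remark on known optimal values in Section II.

If $j=0$, then $f_0$ has two maximizers $z_\pm$. The second part of Lemma 8, with $g=\frac\sigma{2\sqrt T}\big(k(\cdot-z_+)-k(\cdot-z_-)\big)$, gives $r_T^*=\Omega(T^{-1/2})$.

**Upper bounds for $q\ge1$:** Reporting a uniformly random sampled point shows that
$$r_T^*\le R_T^*/T.\tag{11}$$
The claims follow from Lemma 10 on solving for $\epsilon_T$.

**Lower bounds for $q=0$:** Here $\kappa>0$. Fix $a\in(\rho,1)$, and let $f_0=a\,k(\cdot-z)$. Suppose that
$$g(z)=0,\qquad\partial_1g(z)=\gamma,\qquad\|g\|_k\le1-a,\qquad\sup_D|g|\le\frac\sigma{2\sqrt T},$$
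and that $z\pm\gamma e_1/L\in D$. Then $f_\pm=f_0\pm g$ lie in $\mathcal F$, and Taylor's theorem gives $f_\pm(z\pm\gamma e_1/L)\ge a+\gamma^2/(2L)$. Lemma 8 yields $r_T^*\ge\gamma^2/(4L)$.

For the SE kernel, take $n=\lfloor c\lambda_T\rfloor$ and
$$z=\big(\cos\tfrac\pi{2n},\tfrac12,\dots,\tfrac12\big),\qquad g(x)=\frac\sigma{2\sqrt T}\,k(x-z)\,\mathsf T_n(x_1).$$
The coefficients of $\mathsf T_n(z_1+\cdot)$ have absolute sum at most $6^n$, so (2) gives $\|g\|_k\to0$ for small $c$. We have $\mathsf T_n(z_1)=0$ and $\mathsf T_n'(z_1)=n/\sin\frac\pi{2n}$, so $\gamma=\Theta(n^2/\sqrt T)$. This is much smaller than $1-z_1=\Theta(n^{-2})$. Hence $r_T^*=\Omega(\lambda_T^4/T)$.

For the Matérn kernel, let $z$ be the centre of $D$. Take $w=T^{-1/(2\nu)}$ and $g=cw^\nu h((\cdot-z)/w)$, where $h$ is smooth and compactly supported, with $h(0)=0$ and $\partial_1h(0)=1$. Then $\gamma^2=c^2T^{-(\nu-1)/\nu}$.

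**Upper bounds for $q=0$:** Fix $\rho'\in(\theta_1,\rho)$. For $f\in\mathcal F$, the set $\{f\ge\rho'\}$ is convex. Otherwise, some segment would have $f=\rho'$ at its ends and $f<\rho'$ in between, contradicting Lemma 4. By Lemma 3, $\nabla^2f\preceq-\alpha I$ on this set for a constant $\alpha>0$.

We spend half of the samples evenly on a fixed finite grid. For a small constant $\eta$, this finds an $\eta$-optimal point $\hat x$, except with probability $O(e^{-cT})$. By strong concavity, the maximizer $x^*$ lies in
$$\mathcal K=\{x\in D:\|x-\hat x\|\le\sqrt{2\eta/\alpha}\}.$$
For small $\eta$, we also have $f\ge\rho'$ on $\mathcal K$. We run projected stochastic gradient ascent on $\mathcal K$.

To estimate $\partial_if(x)$, take a segment in $D$ of length $w$ that contains $x$ and is parallel to $e_i$. Markov's inequality bounds the derivative of a polynomial of degree at most $n$ by $2n^2/w$ times its supremum norm on the segment. By the Hahn–Banach theorem, some signed measure $\mu$ on the segment has $\|\mu\|\le2n^2/w$ and $\int P\,d\mu=\partial_iP(x)$ for all such polynomials $P$. We sample at a point drawn from $|\mu|/\|\mu\|$, and multiply the observation by $\|\mu\|$ and by the sign of $\mu$ there. Rounding $x$ to a grid of mesh $1/T$ beforehand makes the choice of $\mu$ measurable and adds only $O(1/T)$ bias.

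With $d$ samples, this gives a gradient estimate with second moment at most $V=Cn^4/w^2$. Lemma 1 bounds its bias $\beta$.

- For the SE kernel, $w=1$ and $n=\lceil C\lambda_T\rceil$ give $\beta=O(1/T)$.
- For the Matérn kernel, $w=T^{-1/(2\nu)}$ and $n=\lfloor\nu\rfloor$ give $\beta=O(w^{\nu-1})$.

Following [18], we take $\lfloor T/(2d)\rfloor$ steps, the $t$-th of size $4/(\alpha(t+1))$. Let $u_t$ be the iterates, and let $\Delta_t=\mathbb E\|u_t-x^*\|^2$. We expand $\Delta_{t+1}$, and use strong concavity together with $\beta\|u_t-x^*\|\le\frac\alpha4\|u_t-x^*\|^2+\beta^2/\alpha$. This gives
$$\mathbb E[f^*-f(u_t)]\le\frac\alpha8\big((t-1)\Delta_t-(t+1)\Delta_{t+1}\big)+\frac{2V}{\alpha(t+1)}+\frac{\beta^2}\alpha.$$
After multiplication by $t$, the first term telescopes. By concavity, the average of the $u_t$ with weights proportional to $t$ has expected regret $O(V/T+\beta^2)$. This is $O(\lambda_T^4/T)$ for the SE kernel and $O(T^{-(\nu-1)/\nu})$ for the Matérn kernel. ∎

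### C. Completion of the Proof of Theorem 2

Lemma 10 gives all of the upper bounds. For $q\ge1$, the lower bounds follow from Theorem 1 and (11).

For $q=0$, we shift a single peak, as in [14], [21]. Let $z$ be the centre of $D$, let $z_\pm=z\pm\delta e_1$, and let $f_\pm=k(\cdot-z_\pm)\in\mathcal F$. The regret of $x$ on $f_\pm$ is at least $c\|x-z_\pm\|^2$. Since $\nabla k$ is Lipschitz and vanishes at the origin, $|f_+(x)-f_-(x)|\le C\delta(\|x-z_+\|+\delta)$. Hence
$$\mathrm{KL}(P_+\|P_-)\le C\delta^2\big(\mathbb E_+[R_T]+T\delta^2\big).$$
Take $\delta^2=c'/\sqrt T$ with $c'$ small. Either $\mathbb E_+[R_T]\ge\sqrt T$, or the divergence is at most $\frac12$. The two regrets of any point sum to at least $2c\delta^2$. In the second case, the argument of Lemma 8 therefore gives
$$\mathbb E_+[R_T]+\mathbb E_-[R_T]\ge cT\delta^2=\Omega(\sqrt T).\qquad∎$$

## VI. Conclusion

We have determined how far the lower bounds of [1] and their later refinements extend to functions with a non-vanishing peak. For the SE kernel, and for Matérn kernels with $\nu\le4$, the regret exponent is set by the largest ridge that the norm constraint permits at the given height. It changes at explicit thresholds that do not depend on the length-scale or the noise level.

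Some questions remain open. For $\nu>4$, our bounds differ by one step of the staircase; fourth derivatives are then bounded functionals, and the flattening in Lemma 2 is no longer free. The factors of $\log\log T$ (SE) and $\log T$ (Matérn) between our bounds are unresolved. Finally, when $\rho$ equals a threshold, monotonicity places the regret between the two adjacent steps, but we have not determined its order.

## Appendix: Proof of Lemma 9

We use an interpolation fact. If $\mathcal V$ is a $p$-dimensional space of functions on a finite set, there are points $\xi_1,\dots,\xi_p$ and functions $\ell_1,\dots,\ell_p\in\mathcal V$ such that
$$|\ell_i|\le1\qquad\text{and}\qquad P=\sum_iP(\xi_i)\ell_i\ \text{ for all }P\in\mathcal V.\tag{12}$$
To see this, choose the points to maximize the absolute determinant of the evaluation matrix, and apply Cramer's rule.

**SE kernel:** Let $m=m(A,\epsilon^2)$. Choose $n=O(\log\frac1\epsilon)$ so that Taylor truncation at degree $n$ has error at most $\epsilon^2$ on $D$, over the unit ball. Then $m\le(n+1)^d$. We may assume that $\epsilon$ is below a small constant, since otherwise we run the procedure at that constant accuracy, where $m=O(1)$.

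Let $\mathcal V$ consist of the Taylor truncations of the functions in the span of the $m$ representers. Projecting orthogonally onto that span shows that every $\|f\|_k\le1$ is within $2\epsilon^2$ of $\mathcal V$ on $A$.

The Kiefer–Wolfowitz theorem [20] gives a design on at most $m(m+1)/2$ points of $A$, whose normalized prediction variance for $\mathcal V$ is at most $m$ throughout $A$. Take $N\ge m^2$, and round $N$ times its weights upward. This uses at most $2N$ samples. The least-squares prediction has the form $\sum_tc_t(x)y_t$, where the $y_t$ are the observations. It reproduces $\mathcal V$ and satisfies $\sum_tc_t(x)^2\le m/N$. Its bias is therefore at most $2\epsilon^2(1+\sqrt{2m})\le\epsilon/2$.

The random part $G$ of the prediction is a centred Gaussian element of $\mathcal V$, with variance at most $s^2=\sigma^2m/N$ on $A$. We bound it in two ways. First, $\max_A|G|$ is at most $s$ times the norm of a standard Gaussian vector in $\mathbb R^m$.

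Second, following [17], we apply (12) to the polynomials of degree at most $2bn$ on $A$, for an integer $b$. This space contains $G^{2b}$, so
$$\mathbb E\max_AG^{2b}\le(2bn+1)^d(2bs^2)^b.$$
Take $b=\lceil\log(en/\delta)\rceil$ and apply Markov's inequality. Using the better of the two bounds, with probability at least $1-\delta$ we have
$$\max_A|G|\le Cs\sqrt{\min\{m,\log n\}+\log(e/\delta)}.$$
It therefore suffices to take $N=O\big(m\epsilon^{-2}(\min\{m,\log n\}+\log\frac e\delta)\big)$.

If $A\subseteq X_f(9\epsilon)$, Lemma 6 gives $m\le C\overline M(\epsilon)$. The minimum is then $O(1)$ if $q\le1$, and it is $O(\log(e\overline M(\epsilon)))$ if $q\ge2$. This proves the claim.

**Matérn kernel:** Partition $D$ into cubes of side $\Theta(\epsilon^{1/\nu})$. In each cube that meets $A$, apply (12) to the polynomials of degree at most $\lfloor\nu\rfloor$, restricted to that part of $A$. This gives at most $p_0=O(1)$ nodes per cube, and we interpolate the sample means at the nodes.

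By Lemma 1, the bias is at most $\epsilon/2$ if the constant in the side length is small. It then suffices for each sample mean to be accurate to $\epsilon/(2p_0)$. If there are $J$ nodes in total, a union bound shows that $O(\epsilon^{-2}\log(eJ/\delta))$ samples per node are enough. If $A\subseteq X_f(9\epsilon)$, Lemma 7 gives $J\le C\overline M(\epsilon)$. ∎
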